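# Upper and Lower Bounds for the Move-to-Front Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Welzl [Wel91] added a move-to-front heuristic to Seidel's randomized algorithm for linear programs and smallest enclosing balls, and Matoušek [Mat92] added one to the Sharir-Welzl algorithm. We analyze both variants. On a feasible problem of dimension $d$ with $n$ constraints in random order, started from the empty basis, each makes at most $2^dn+(2+\frac{\ln n}{d})^{O(d^2)}$ violation tests in expectation. Thus Welzl's heuristic takes expected linear time in every fixed dimension. On the other hand, for $d^{c}\le n\le 2^d$, with $c$ a constant, we construct linear programs and point sets (with repetitions) on which these variants make $n^{\Omega(d)}$ basis changes with high probability. This matches the trivial upper bound up to the constant in the exponent. We also prove that Matoušek's variant takes exponential time on his linear program with $2d$ constraints, from a random initial basis, as his simulations suggested.

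## 1 Introduction

Seidel's algorithm [Sei91] solves a linear program with $d$ variables and $n$ constraints by inserting the constraints in random order, using an expected number of $O(d!\,n)$ violation tests. Welzl [Wel91] extended it to smallest enclosing balls and ellipsoids. He also proposed moving every violated constraint to the front of the list. This gave large savings in experiments, and it became a standard ingredient of programs for enclosing balls (see [Gär99]).

The heuristic invalidates Seidel's analysis, since a recursive call no longer receives its constraints in random order. To our knowledge it has never been analyzed. In particular, we know of no proof that it takes expected linear time, even for the smallest enclosing disk in the plane.

Matoušek [Mat92] transferred the heuristic to the algorithm of Sharir and Welzl [SW92], which makes $O(2^dn)$ expected violation tests and also satisfies a subexponential bound [MSW96]. He tried it on a linear program with $2d$ constraints, where the original algorithm needs $O(d^2)$ basis changes. His measurements suggested exponential growth, but he left even a superpolynomial lower bound open. Friedmann, Hansen and Zwick [FHZ14] later proved lower bounds of the form $2^{\tilde\Omega(\sqrt n)}$ for rules that keep one random order fixed. These do not cover a changing order.

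We show that both experimental observations reflect theorems.

First, when started from the empty basis, both variants make at most
$$2^dn+\left(2+\tfrac{\ln n}{d}\right)^{O(d^2)}$$
violation tests in expectation (Theorem 4.3). For large $n$, the heuristic thus replaces the factor $d!$ in Seidel's bound by $2^d$. For enclosing disks we get $8n+(\log n)^{O(1)}$ tests. The coefficient $2^d$ is exact for the algorithms as stated in Section 3. The proof rests on the observation that the first moves of constraints outside a prefix of the list do not depend on the order inside that prefix. This lets us apply Seidel's backwards analysis and the hidden dimension of [SW92] to all recursive calls simultaneously.

Second, on Matoušek's example with a random initial basis, his variant makes $2^{\Omega(d)}$ basis changes with probability exponentially close to 1 (Theorem 5.3).

Third, for $d^c\le n\le 2^d$, either variant can be forced to make $n^{\Omega(d)}$ basis changes with high probability, both for linear programs and for enclosing balls (Theorem 6.3). The instances contain repeated constraints or points. One part of the instance exploits the heuristic to sort the other part into a worst-case order. At $n=2^d$ the cost is $2^{\Theta(d^2)}$, while Welzl's algorithm without the heuristic needs only $2^{O(d\log d)}$ expected steps. So the exponent $d^2$ in our upper bound is also necessary.

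Other methods have a much better dependence on $d$; see [Cla95] and the strongly polynomial algorithm announced in [SP26]. Our subject here is the heuristic itself.

## 2 LP-type problems and geometric problems

We write $G+h$ and $G-h$ for $G\cup\{h\}$ and $G\setminus\{h\}$.

An *LP-type problem* [SW92] consists of a set $H$ of $n$ constraints and a function $w$ from subsets of $H$ to a linearly ordered set. A constraint $h$ *violates* $G$ if $w(G+h)>w(G)$. For all $F\subseteq G\subseteq H$ we require:

> **Monotonicity.** $w(F)\le w(G)$.
>
> **Locality.** If $w(F)=w(G)$, then $F$ and $G$ have the same violators.

It follows that $w(F)=w(G)$ whenever no element of $G$ violates $F$. A *basis* for $G$ is a minimal subset with the same value. The problem has *dimension at most $d$* if all bases have at most $d$ elements. An element $h\in G$ is *extreme* in $G$ if $w(G-h)<w(G)$. Extreme elements lie in every basis for $G$, so there are at most $d$ of them.

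Welzl's algorithm needs more structure. In a *geometric problem*, $H$ is a family of closed halfspaces in $\mathbb R^d$, with repetitions allowed, having a common point in a convex domain $C$. The domain has a linear order $\prec$ for which all sets $\{x:x\preceq y\}$ are convex. We let $x(G,R)$ be the least point of $C$ that satisfies all constraints of $G$ and is tight for all constraints of $R$. We assume that it exists whenever some point meets these conditions.

With $w(G)=x(G):=x(G,\emptyset)$ we obtain an LP-type problem, of dimension at most $d$ by Helly's theorem. There are two main examples.

*Linear programming.* Here $C$ is the nonnegative orthant, ordered lexicographically. We call a program *triangular* if each constraint bounds one variable from below by an affine function of the preceding variables. Then $x(G)$ is obtained by setting each variable in turn to the maximum of 0 and its bounds in $G$.

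*Smallest enclosing balls in $\mathbb R^{d-1}$.* The pair $(c,t)$ represents the ball with center $c$ and squared radius $\|c\|^2+t$. It contains $p$ iff $t\ge\|p\|^2-2\langle p,c\rangle$. We order the pairs by $\|c\|^2+t$, breaking ties lexicographically. We take $C=\{t\ge -t_0\}$ with $t_0$ huge, so that $x(\emptyset)$ plays the role of the empty ball.

**Lemma 2.1** *Suppose that $x(P+h,R)$ exists and that $y=x(P,R)$ does not satisfy $h$.*

*(a) We have $x(P+h,R)=x(P,R+h)\succ y$.*

*(b) If $S\subseteq P$ and $x(S,R+h)\succ y$, then $x(S+h,R)=x(S,R+h)$.*

**Proof:** (a) If $h$ were not tight at $x(P+h,R)$, the segment from this point to $y$ would contain a smaller admissible point.

(b) We have $z:=x(S,R)\preceq y$. If $z$ satisfied $h$, the segment $zy$ would meet the boundary of $h$, giving $x(S,R+h)\preceq y$. So $z$ does not satisfy $h$, and (a) applies to $S$. □

## 3 The two move-to-front algorithms

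Here is Matoušek's variant. Except in Section 5, the initial basis $T$ is empty.

```
function MTF-Lp(H, T);
    put H into a list in random order;  B := T;
    loop
        scan the list for the first h violating B;
        if there is none then return B;
        B := basis(B + h);
        move h to the front;
    end loop;
```

Welzl's variant also puts $H$ into a list in random order, and then calls `Welzl`$(n,\emptyset)$.

```
function Welzl(t, R);
    x := x(∅, R);
    for i := 1 to t do
        h := the i-th entry of the list;
        if x does not satisfy h then
            x := Welzl(i − 1, R + h);
            move h to the front;
        end if;
    end for;
    return x;
```

A call permutes only the first $t$ entries. By Lemma 2.1(a) and induction, between iterations we have $x=x(P,R)$, where $P$ is the set of entries processed so far.

Each constraint added to $R$ lowers the dimension of the flat defined by $R$, so $|R|\le d$. Implementations usually skip the loop when $|R|=d$. This only omits tests that find no violation. Of our results it can affect only Proposition 4.4.

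We treat the two algorithms together. A *front rule* maintains a list and a set $B$, initially empty. In each *round* it scans for the first violator $h$ of $B$, and stops if there is none. Otherwise it makes a *pivot* (a basis change):

- $B$ is replaced by some $B'\subseteq B+h$ with $|B'|\le d$ and $w(B')=w(B+h)$. In a geometric problem, the members of $B'$ must be tight at $x(B+h)$.
- The constraint $h$, and possibly some members of $B$, are moved to the front in some order.

Thus `MTF-Lp` is a front rule. A *LIFO rule* is a front rule that moves all of $B+h$, placing $B'$ first. Among former members of $B$ it prefers the one that left most recently, like the rule of Zhang [Zha91]. We are going to show that `Welzl` is a LIFO rule.

The fact that the list begins with a support set is familiar from [Gär99]. We need it in the following form.

**Lemma 3.1** *Between iterations of a call of* `Welzl`*, the list begins with a set $S\subseteq P$ of constraints tight at $x$, such that $x(S,R)=x$ and $|S|+|R|\le d$.*

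**Proof:** Initially $S=\emptyset$. Suppose that the recursive call for $h$ returns with the set $S'$. Then $x(S',R+h)=x(P,R+h)\succ x(P,R)$. By Lemma 2.1(b), we can take $S=S'+h$ once $h$ has been moved. □

**Lemma 3.2** *`Welzl` carries out a LIFO rule. Its scans omit the set $B+h$ of the preceding pivot, and each pivot costs at most $2^d$ further tests and $2^d$ calls.*

**Proof:** Suppose that a call with current set $S$ makes a recursive call. The first $|S|$ iterations of the new call process exactly $S$; we call them its *opening*. The outermost call has an empty opening. A call is *main* if it is outermost, or if it is made by a main call after that call's opening. The pivots will correspond to the main calls other than the outermost one.

Consider a main call between iterations, after its opening. Let $R=\{r_1,\dots,r_k\}$ in order of insertion, and let $y_i$ be the point found not to satisfy $r_i$. By Lemmas 3.1 and 2.1(a), the opening of the call for $r_i$ ends at a point larger than $y_i$. Hence $y_1\prec\dots\prec y_k\prec x$. Applying Lemma 2.1(b) to $r_k,\dots,r_1$ in turn, we get
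$$x(X,R)=x(X\cup R) \tag{1}$$
for every set $X$ of entries among the first $t$ with $x(X,R)\succeq x$.

Put $B=R\cup S$. Then (1) gives $x=x(B)$. If the call now finds a violator $h$, the next opening computes
$$x(S,R+h)=x(S+h,R)=x(B+h).$$
It permutes only $S$, and it ends with a set $B'=(R+h)\cup S'\subseteq B+h$. By (1) for the new call, $x(B')=x(B+h)$.

Define the *virtual list* as $R$ followed by the actual list with $R$ deleted. It begins with $B$, and the step just described changes it as a LIFO rule prescribes. When a main call returns, $r_k$ passes from $R$ to $S$. This changes neither $B$ nor the rest of the virtual list, and the parent resumes the scan where the child stopped.

Finally, processing $j\le d$ entries takes at most $2^j-1$ tests, by induction on $j$. This bounds the cost of an opening. □

## 4 A linear upper bound

Fix a front rule, and let $h_1,\dots,h_n$ be the initial order. A constraint is *used* once it has been chosen for a pivot. The used constraints always precede the unused ones, and the unused ones keep their initial order.

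Let $M$ be the set of used constraints at a moment when the rule chooses an unused one or stops. Then $B\subseteq M$ and no element of $M$ violates $B$. So $B$ and $M$ have the same violators. Consequently, for every front rule, $M$ evolves by the same *greedy process*: start with $M=\emptyset$, and repeatedly add the first violator of $M$ in the initial order.

Put $L_s=\{h_1,\dots,h_s\}$. Let $\Gamma_s$ be the chain $G_0\subset G_1\subset\cdots$ obtained by running the greedy process from $G_0=L_s$, and let $N_s$ be its number of members. The chain depends only on the *set* $L_s$ and the sequence $h_{s+1},\dots,h_n$.

**Lemma 4.1** *Exactly $N_s-1$ constraints with index greater than $s$ are ever used.*

**Proof:** Whenever the greedy process started from $\emptyset$ adds such a constraint or stops, no element of $L_s$ violates $M$. Then $M$ and $M\cup L_s$ have the same value, and hence the same violators. By induction, the sets $M\cup L_s$ at these moments are $G_0,G_1,\dots$. □

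The round that first chooses $h_t$ tests at most $t$ unused constraints. The last round tests at most $n$, and the other rounds test none. By Lemma 4.1, the total number of tests of unused constraints is at most
$$\sum_{s=0}^{n-1}N_s. \tag{2}$$

We estimate $N_s$ backwards, starting from $\Gamma_n=(H)$. For $i\ge1$, call $h\in G_i$ *enforced* in $G_i$ if $w(G_i-h)\le w(G_{i-1})$. Nothing is enforced in $G_0$. The *rank* $k_i$ of $G_i$ is $d$ minus the number of its enforced elements. Enforced elements are extreme, so $G_i$ has at most $k_i$ other extreme elements.

**Lemma 4.2** *Fix $L_s$ and $h_{s+1},\dots,h_n$. Some elements of $L_s$ can be given distinct labels $(i,r)$, with $0\le r<k_i$, so that the following holds for every choice of $h_s$.*

*The chain $\Gamma_{s-1}$ consists of one counterpart of each member of $\Gamma_s$, of no larger rank, and at most one new member. A new member occurs only if $h_s$ has a label $(i,r)$, and then its rank is at most $r$.*

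**Proof:** Let $p=h_s$, and let $G_i$ be the first member in which $p$ is extreme. For $j<i$, the sets $G_j-p$ and $G_j$ have the same value and violators. The first violator of $G_i-p$ is $p$. Hence
$$\Gamma_{s-1}=(G_0-p,\ \dots,\ G_i-p,\ G_i,\ G_{i+1},\ \dots).$$
We regard $G_i$ as the new member. If $p$ is never extreme, we just delete it from all members and give it no label.

Consider a counterpart $G_j-p$ with $j\ge1$. Its predecessor still has the value $w(G_{j-1})$, and values increase strictly along the chain. So $p$ was not enforced in $G_j$. By monotonicity, the elements enforced in $G_j$ remain enforced in $G_j-p$. The ranks of the first member and of $G_{i+1},G_{i+2},\dots$ are unchanged.

Now sort the extreme, unenforced elements $h$ of $G_i$ by nondecreasing $w(G_i-h)$. If $p$ is the $\rho$th, give it the label $(i,k_i-\rho)$. In $\Gamma_{s-1}$ the predecessor of $G_i$ is $G_i-p$. Therefore the first $\rho$ of these elements become enforced, in addition to those enforced before. □

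Under the conditioning of the lemma, $h_s$ is uniform in $L_s$. For a nonnegative nondecreasing function $\varphi$, put $J\varphi(k)=\sum_{r=0}^{k-1}\varphi(r)$. Summing over the ranks $k$ of the members, we obtain
$$\mathbf E\sum_{\Gamma_{s-1}}\varphi(k)\le \mathbf E\sum_{\Gamma_s}\Big(\varphi+\frac1sJ\varphi\Big)(k).$$
We iterate this starting with $\varphi=1$. Since $(J^j1)(d)=\binom dj$, we get
$$\mathbf EN_s\le\sum_{j=0}^d\binom dj\sum_{s<t_1<\dots<t_j\le n}\frac1{t_1\cdots t_j}.$$
Let $A_j(n)$ be the total of the inner sum over $s=0,\dots,n-1$. Then $A_0(n)=n$ and $A_j(n)=\sum_{t=1}^nA_{j-1}(t-1)/t$. Thus $A_j(n)\le n$ for all $j$, and the expectation of (2) is at most $2^dn$.

It remains to count the work on used constraints. The successive sets $B$ are distinct sets of at most $d$ used constraints, so there are at most $N_0^d$ rounds. Including the overhead from Lemma 3.2, the remaining tests number at most $2^dN_0^{d+1}$, and so do the calls.

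To bound this moment, put $q=d+1$, $\lambda=2+(1+\ln n)/d$, and
$$Z_s=q\lambda^d+\sum_{\Gamma_s}\lambda^k.$$
By Lemma 4.2, $Z_{s-1}\le Z_s+\Delta$, where $0\le\Delta\le Z_s/q$ and the conditional expectation of $\Delta$ is at most $Z_s/(s(\lambda-1))$. Since $(Z_s+\Delta)^q\le Z_s^q+eq\Delta Z_s^{q-1}$, we have
$$\mathbf EZ_{s-1}^q\le\Big(1+\frac{eq}{s(\lambda-1)}\Big)\mathbf EZ_s^q.$$
Now $Z_n=(q+1)\lambda^d$ and $\sum_{s\le n}1/s\le d(\lambda-1)$. Therefore
$$\mathbf EN_0^q\le\mathbf EZ_0^q\le\big((q+1)(e^e\lambda)^d\big)^q.$$
We have proved the following.

**Theorem 4.3** *Consider an LP-type problem of dimension at most $d$ with $n$ constraints in uniformly random order. Every front rule started from the empty set makes an expected number of at most $\Phi$ pivots and at most $2^dn+\Phi$ violation tests, where*
$$\Phi=\left(2+\tfrac{\ln n}{d}\right)^{O(d^2)}.$$
*This applies to* `MTF-Lp`$(H,\emptyset)$*. On geometric problems it also applies to* `Welzl`*, whose expected number of calls is at most $\Phi$.* □

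**Proposition 4.4** *For every $d$, every $\eta>0$ and all sufficiently large $n$, there is a linear program with $d$ variables and $n$ constraints on which both algorithms make at least $(2^d-\eta)n$ violation tests in expectation.*

**Proof:** Fix a large integer $K$. We build a triangular program one variable at a time. Let $X_{i-1}$ be the finite set of possible prefixes $(x_1,\dots,x_{i-1})$ of points $x(G)$.

For each $p\in X_{i-1}$, in increasing order, add $K$ constraints *belonging to* $p$:
$$x_i\ge\phi_p(x_1,\dots,x_{i-1})+c,\qquad c=1,\dots,K.$$
Choose the affine function $\phi_p$ to be less than $-K$ at all earlier points of $X_{i-1}$. At $p$, make it nonnegative and at least as large as all bounds for $x_i$ added before. This is possible because $p$ is outside the convex hull of the earlier points. Finally, pad the program with redundant constraints.

Order the constraints by independent uniform *times* in $[0,1]$. The *price* of a set $M$ in the greedy process is the time of its first violator, or 1 if it has none. The corresponding round tests all redundant constraints of smaller time. So it suffices to show that the expected total price is at least $2^d-o(1)$ as $K\to\infty$.

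Define $F_0(t)=t$ and
$$F_k(t)=\big(1-(1-t)^K\big)F_{k-1}(t)+\int_0^t\rho(s)F_{k-1}(s)\,ds,$$
where
$$\rho(s)=\frac{1-(1-s)^K}{s}-K(1-s)^{K-1}.$$
Suppose that the process has just reached a prefix $p\in X_{d-k}$. Let $t$ be the time of the earliest violated constraint on the first $d-k$ variables, or 1 if there is none. The constraints belonging to $p$ and its extensions have never been violated before. So their times remain independent and uniform, even given all other times. We claim that the sets $M$ with prefix $p$ have expected total price at least $F_k(t)$.

This is clear for $k=0$. For $k\ge1$, call a constraint belonging to $p$ a *record* if its $c$ exceeds that of all earlier ones belonging to $p$. Let $s_1<\dots<s_m$ be the record times below $t$. These records are added in turn, and each creates a new prefix in $X_{d-k+1}$. The values of $t$ for these prefixes are $s_2,\dots,s_m,t$. The records other than the first have intensity $\rho$, so the claim follows by induction.

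As $K\to\infty$ we have $\rho(s)\to1/s$. Fatou's lemma and induction give $\liminf F_k(t)\ge2^kt$. □

## 5 Matoušek's example

The linear program of [Mat92] has the constraints
$$h_i^0:\ x_i\ge1-x_{i-1},\qquad h_i^1:\ x_i\ge x_{i-1}\qquad(i=1,\dots,d), \tag{3}$$
where $x_0=1$. We use the setting of his experiments. The initial basis contains one constraint of each *position* $i$, and all $2d$ constraints are shuffled.

We recall three facts from [Mat92, Section 4]:

- Every basis encountered has one constraint of each position, and it determines a vector $x\in\{0,1\}^d$.
- The nonbasic constraint of position $i$ is violated iff $x_i=0$.
- Pivoting on it exchanges the two constraints of position $i$ and complements $x_i,\dots,x_d$. We call this a *flip at $i$*.

The *$c$-sequence* is the sequence of those flips that occur at positions at most $c$. The following lemma shows that a short pattern in it traps the heuristic permanently.

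**Lemma 5.1** *If the $c$-sequence has consecutive terms $c,i,c$, then each later term smaller than $c$ is immediately followed by $c$.*

**Proof:** After the three flips we have $x_i=x_c=1$. So the next term, if any, is some $i'<c$ with $i'\ne i$, and it makes $x_c=0$.

The nonbasic constraint of $c$ was moved to the front at the first of the three flips. The only constraints of smaller positions ahead of it are the two moved at the flips $i$ and $i'$, and both are basic. Hence the next term is $c$. The sequence now ends with $c,i',c$, and the argument repeats. □

**Lemma 5.2** *If initially both constraints of $c$ precede both constraints of $c-1$, then they always precede the nonbasic constraint of $c-1$.*

**Proof:** Only a flip at $c-1$ could destroy this property. While the property holds, such a flip requires $(x_{c-1},x_c)=(0,1)$ and produces $(1,0)$.

The constraints of $c$ preceded the chosen constraint, so they precede all violated constraints of positions below $c-1$. The next term of the $c$-sequence is therefore $c$, and it makes $x_{c-1}=x_c$. Only another flip at $c$ can undo this equality. Thus there are at least two flips at $c$ between consecutive flips at $c-1$.

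A constraint of $c-1$ that becomes nonbasic has either never been moved, or was last moved at the previous flip at $c-1$. In both cases it is behind both constraints of $c$. □

Call a position $a$ *wrong* if the initial basis contains $h_a^0$, that is, if initially $x_a\ne x_{a-1}$. Let $m$ be the number of wrong positions. Generate the order by independent uniform times in $[0,1]$. Let $\tau$ be the first moment at which no constraint of time below $1/2$ is violated. Before $\tau$, only constraints of time below $1/2$ are chosen.

For a wrong position $a$ with $2\le a\le d-2$, call the block $a-1,\dots,a+2$ *lucky* if:

- its eight constraints have times below $1/2$;
- both constraints of $a+2$ precede both of $a+1$, which precede both of $a$.

This has a fixed positive probability, independently for disjoint blocks.

In a lucky block we have $x_{a-1}=x_a=1$ at the moment $\tau$, so the first flip at $a$ occurs before $\tau$. The constraint chosen for that flip has never been moved. Hence the four constraints of $a+1$ and $a+2$ precede it, and they also precede all violated constraints of smaller positions.

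It follows that $x_{a+1}=x_{a+2}=1$ before the flip, and that both are 0 after it. By Lemma 5.2, the $(a+2)$-sequence continues with $a+2,a+1,a+2$, still before $\tau$. So Lemma 5.1 applies to $c=a+2$.

With probability $1-2^{-\lfloor m/2\rfloor}$, one of the $\lfloor m/2\rfloor$ leftmost wrong positions, say $c_0$, has a nonbasic constraint of time above $1/2$ initially. A flip at $c_0$ must then occur after $\tau$.

The other wrong positions supply $\Omega(m)$ disjoint blocks. By Chernoff's bound, $r=\Omega(m)$ of them are lucky with probability $1-2^{-\Omega(m)}$. Let $c_1<\dots<c_r$ be their last positions. By Lemma 5.1, after $\tau$ there are at least twice as many flips at positions at most $c_j$ as at positions at most $c_{j-1}$. This gives at least $2^r$ flips.

**Theorem 5.3** *On the program (3), from an initial basis with $m$ wrong positions,* `MTF-Lp` *makes $2^{\Omega(m)}$ pivots with probability $1-2^{-\Omega(m)}$. In particular, from a uniformly random initial basis it makes $2^{\Theta(d)}$ pivots with probability $1-2^{-\Omega(d)}$.* □

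## 6 A very slow example

We construct a triangular program with two parts. The *counter* is slow if its constraints are in a certain order. It is in the spirit of the deformed products of Klee and Minty (see [AZ99]). The *driver* makes the heuristic produce that order.

The parameters are integers $\ell$ and $b$ with $2^b\ge\ell^2$. The rule under consideration is either `MTF-Lp` or a LIFO rule.

**The counter.** The variables are $y_1,z_1,\dots,y_\ell,z_\ell$, in this order. Put
$$k=2^{b+2}+2,\qquad K_j=(4k)^j,\qquad\sigma_1=1,\qquad\sigma_{j+1}=z_j-y_j.$$
For each *level* $j\le\ell$ and each *slope* $c\in\{1,\dots,k\}$ there is one constraint, of *type* $y$ or $z$:
$$y_j\ge K_j+c\,\sigma_j\qquad\text{or}\qquad z_j\ge K_j+c\,\sigma_j. \tag{4}$$
Slopes 1 and 2 have types $y$ and $z$ respectively, and form the *initial pair*. The other slopes form $2^b$ *blocks* of four consecutive numbers. In increasing order, the types in a block are $yzyz$ for a LIFO rule and $zyyz$ for `MTF-Lp`.

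By induction on $j$, the right-hand sides in (4) lie between $K_j/2$ and $3K_j/2$ at every point $x(G)$.

**Lemma 6.1** *On each level $j$, keep the initial pair and $m_j\ge1$ of the blocks. Suppose that $B$ consists of the initial pairs. Suppose also that the list contains these first, followed by the other kept constraints by decreasing level and, within a level, by increasing slope. Then the rule makes at least $\prod_j2m_j$ pivots.*

**Proof:** The set $B$ always contains one constraint of each type on each level. If their slopes on level $j$ are $c_y$ and $c_z$, then $\sigma_{j+1}=(c_z-c_y)\sigma_j\ne0$.

A nonbasic constraint is violated iff its slope is larger (for $\sigma_j>0$) or smaller (for $\sigma_j<0$) than that of the basic constraint of its type. A pivot exchanges these two.

A level is *settled* if none of its constraints is violated. This means that $B$ contains its two largest slopes if $\sigma_j>0$, and its two smallest if $\sigma_j<0$. Initially all $\sigma_j$ are positive.

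A pivot on level $j$ is *reversing* if it changes the sign of $c_z-c_y$. Such a pivot changes the signs of all of $\sigma_{j+1},\dots,\sigma_\ell$. Other pivots change no signs.

We prove two statements by simultaneous induction over the pivots.

(i) Every pivot takes place on the unsettled level of largest index. Consequently $\sigma_j$ changes sign only when levels $j,\dots,\ell$ are settled, and the pivots of a level form *sweeps* from one end of its slopes to the other.

(ii) In a sweep, all constraints of the level except the two starting ones enter once, in order of slope from the starting end. For `MTF-Lp`, the last two may come in either order.

First we note what (ii) implies. For a LIFO rule the types alternate, so all $4m_j$ pivots of a sweep are reversing. For `MTF-Lp` the types read $yz(zyyz)^{m_j}$ upwards and $zy(yzzy)^{m_j}$ downwards. A sweep then has $2m_j$ reversing pivots. These include the third pivot from the end and exactly one of the last two, whatever their order.

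To prove (ii), observe that the violated constraints of the level are those not yet basic during the current sweep. In the first sweep they are in the assumed order. For later sweeps there are two cases.

- *LIFO rule.* They left $B$ during the previous sweep in order of slope. So the list now holds them in the opposite order, as required.
- *`MTF-Lp`.* The same argument applies to their entering times. The only exceptions are the two constraints from which the previous sweep started. These were not moved in that sweep, so they come last.

To prove (i), let $f$ and $f'$ be violated constraints on levels $j<j'$. We show that $f'$ precedes $f$. If $f$ has never been basic, this follows from the assumed order.

Otherwise $f$ left $B$ during a sweep that is now complete, and $\sigma_j$ has changed sign since. At that change, levels $j,\dots,\ell$ were settled. Let $\pi$ be the last pivot that moved $f$.

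- *LIFO rule.* The constraint $f$ left $B$ at $\pi$. This pivot was reversing, so level $j'$ has made a complete sweep since. Hence $f'$ left $B$ after $\pi$.
- *`MTF-Lp`.* The constraint $f$ entered at $\pi$. From $\pi$ (inclusive) to the sign change, level $j$ made at least two reversing pivots. Indeed, if $\pi$ is not among the last two pivots of its sweep, they occur in that sweep. Otherwise $f$ remained basic until the next sweep, which supplies them. So level $j'$ has made two consecutive complete sweeps since $\pi$, and $f'$ entered in one of them.

In both cases $f'$ was moved after $f$. This completes the induction.

Each sweep of level $j$ has at least $2m_j$ reversing pivots, and for $j<\ell$ each of them starts a sweep of level $j+1$. The bound follows. □

**The driver.** We place variables $u_1,\dots,u_D$, with $D=\ell+b+4$, before those of the counter. For a binary string $v$, let $\bar v$ be $v$ padded with zeros to length $D$, and put
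$$\delta_v(u)=\sum_{i:\,v_i=0}u_i+\sum_{i:\,v_i=1}(1-u_i).$$
Write $v^{(i)}=1^i0^{\ell+1-i}$. The following strings are called *nodes*, where $1\le j\le\ell$:

- *spine nodes* $1^i$, for $0\le i\le\ell$;
- *branch nodes* $v^{(j-1)}\alpha$, for binary strings $\alpha$ with $|\alpha|<b$;
- *twig nodes* $v^{(j-1)}\alpha1^r$, for $|\alpha|=b$ and $0\le r\le2$.

Each node $v$ has a constraint
$$g_v:\quad u_{|v|+1}\ge1-2\delta_v(u).$$
At every point $x(G)$ the vector $u$ is binary. The constraint $g_v$ is violated iff $u$ begins with $v0$, and tight iff $u$ begins with $v1$.

A pivot on $g_v$ changes $u$ to $\overline{v1}$, because $B$ contains no constraint of a node beginning with $v1$. Thus $u$ increases lexicographically, and a used driver constraint is never violated again.

Put $u^\circ=\overline{v^{(\ell)}}$ and $u^*=\overline{v^{(\ell+1)}}$. The spine constraints enter in order, so the last two values of $u$ are $u^\circ$ and $u^*$. The only possible value with $u_{\ell+1}=1$ is $u^*$.

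Each counter constraint is assigned a *home*. The initial pairs have home $u^\circ$. On level $j$, the homes of the slopes $k,k-1,\dots,3$ are the vectors $\overline{v^{(j-1)}\alpha1^r}$, with $|\alpha|=b$ and $0\le r\le3$, in increasing order. So each $\alpha$ corresponds to one block.

From the right-hand side of a counter constraint with home $s$ we subtract
$$2K_\ell\big(\delta_s(u)-\delta_s(u^*)\,u_{\ell+1}\big).$$
For $u=s$ and for $u=u^*$ the constraint is unchanged. For all other possible $u$, its right-hand side is negative. The resulting program is triangular and has $3\ell+b+4$ variables.

**The random order.** As in [FHZ14], we bias the order by duplication. Let $\nu=2^{O(b)}$ be the number of distinct constraints, and put $W=2^b$ and $Q=\nu^2W$.

| Constraint | Number of copies |
|---|---|
| spine | $1$ |
| branch, with $\alpha$ of length $r$ | $100^rW$ |
| twig | $100^bWQ$ |
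| counter | $100^bWQ^2$ |

The total is $2^{O(b)}$. Only the first copy of a constraint can ever be chosen. Order the copies by independent exponential times of rate 1. The time of a constraint, meaning that of its first copy, is then exponential with rate equal to its multiplicity.

Consider the event that:

- all counter constraints precede all twig constraints;
- all twig constraints precede the other driver constraints;
- all spine times exceed $10/W$.

It fails with probability at most $\nu^2/Q+10(\ell+1)/W=O(1/\ell)$. We assume that it holds.

Whenever $u$ reaches the first home of a block, it passes through all four, since twig constraints have priority within the driver. The last three cannot be reached in any other way.

At each of these homes exactly one counter constraint is violated. It enters, leaves at the next driver pivot, and is not moved again before $u=u^*$. At $u^\circ$ all initial pairs enter, and they stay in $B$ when $u$ becomes $u^*$.

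At this moment the used counter constraints are listed in the reverse order of their homes, and they precede all unused constraints. No driver constraint is violated any more. So Lemma 6.1 applies, with $m_j$ the number of visited blocks of level $j$. The block $\alpha=0^b$ is always visited, so $m_j\ge1$.

It remains to show that many blocks are visited. Call a branch node with $|\alpha|=r$ *good* if its time lies in
$$\Big[\frac{1}{10\cdot100^rW},\ \frac{10}{100^rW}\Big).$$
Nodes are good independently, with probability $e^{-1/10}-e^{-10}>0.9$. A good node precedes all spine nodes and all good nodes with smaller $r$.

Suppose that a branch node $v$ is good, that all branch nodes that are prefixes of $v$ are good, and that $u$ reaches $\bar v=\overline{v0}$. Then $g_v$ enters before the constraint of any proper prefix of $v$ can do so. Hence $u$ also reaches $\overline{v1}$.

It follows that $m_j\ge Y_j$, where $Y_j$ is the size of generation $b$ of a branching process in which good nodes have two children and the others have none. The $Y_j$ are independent. The offspring distribution has mean $\mu>1.8$ and variance below $0.36$, so
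$$\mathbf EY_j=\mu^b,\qquad\operatorname{Var}Y_j\le\frac{0.36\,\mu^{2b}}{\mu(\mu-1)}\le\frac{\mu^{2b}}4.$$
By Chebyshev's inequality, $Y_j\ge\mu^b/4$ with probability at least $5/9$. By Chernoff's bound, this holds on at least half of the levels with probability $1-2^{-\Omega(\ell)}$. Altogether, with probability $1-O(1/\ell)$ the number of pivots is at least
$$(1.8^b/2)^{\ell/2}=2^{\Omega(b\ell)}. \tag{5}$$

**Enclosing balls.** The part of the run just analyzed is nondegenerate in two respects. The tight constraints at $x(B)$ are exactly the members of $B$ and their copies. Moreover, the members of $B$ bound distinct variables, which have positive values.

**Lemma 6.2** *The bound (5) also holds, with probability $1-O(1/\ell)$, for the smallest enclosing ball of a multiset of $2^{O(b)}$ points in dimension $3\ell+b+5$.*

**Proof:** Rename the variables $x_1,x_2,\dots$. Let $x^\varepsilon(G)$ minimize $\sum_i\varepsilon^{2i}x_i^2$ subject to $G$, without sign restrictions. We claim that $x^\varepsilon(G)\to x(G)$ as $\varepsilon\to0$.

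Suppose that the first $i-1$ coordinates converge. Let $\gamma$ be the maximum of 0 and the bounds that they impose on $x_i$. Compare $x^\varepsilon(G)$ with the point that shares these coordinates and sets each further variable to the maximum of 0 and its bounds. This gives $(x_i^\varepsilon)^2\le\gamma^2+O(\varepsilon^2)$. Also $x^\varepsilon_i\ge\gamma$ if $\gamma>0$. Hence $x_i^\varepsilon-\gamma\to0$, and the claim follows.

Choose $\varepsilon$ so small that, for all $G$, strict satisfaction and violation are preserved, and distinct optima remain distinct. By nondegeneracy, each pivot in the analyzed part of the run chooses the same $h$ and $B'$ for the new objective.

After rescaling, the problem asks for the point $\xi_G$ of least norm subject to constraints $\langle a_h,\xi\rangle\ge\beta_h$, $h\in G$, where $\|a_h\|\le1$. For a small $\theta>0$, take the points
$$q_\pm=(0,\pm1),\qquad p_h=\Big(\frac{a_h}2,\ \sqrt{1+\theta\beta_h-\|a_h\|^2/4}\Big).$$
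The ball with center $(\theta\xi,0)$ and with $q_\pm$ on its boundary contains $p_h$ iff $\langle a_h,\xi\rangle\ge\beta_h$. Equality corresponds to the boundary.

Write $\xi_G=\sum\lambda_ha_h$ with $\lambda_h\ge0$, the sum being over tight constraints of $G$. Then $(\theta\xi_G,0)$ is a convex combination of these $p_h$, with weights $2\theta\lambda_h$, and of $q_\pm$, with weights $1/2-O(\theta)$. So for small $\theta$ and every $G$, it is the center of the smallest ball enclosing $q_\pm$ and the points $p_h$, $h\in G$.

In each pivot that concerns us, the tight vectors $a_h$ are linearly independent, because they bound distinct variables. The boundary points are thus affinely independent, and the convex combination is unique. Hence $B'$ must retain both $q_+$ and $q_-$.

Give $p_h$ the multiplicity of $h$. Give each of $q_\pm$ a multiplicity $\ell$ times the total multiplicity of the $p_h$. With probability $1-O(1/\ell)$, the first two pivots bring in $q_+$ and $q_-$. The run then proceeds as for the linear program. □

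Let $C\ge8$ be a constant such that both instances have size at most $2^{Cb}$. Given a large $d$ and $d^{3C}\le n\le2^d$, take
$$\ell=\lfloor d/4\rfloor,\qquad b=\lfloor(\log_2n)/C\rfloor.$$
Then $2^b\ge\ell^2$ and $3\ell+b+5\le d$. We pad with unused coordinates, and with redundant constraints or further copies of $q_+$. Together with Lemma 3.2, this proves the following.

**Theorem 6.3** *There is a constant $c$ such that the following holds for all sufficiently large $d$ and all $n$ with $d^c\le n\le2^d$. For each of* `Welzl` *and* `MTF-Lp`$(H,\emptyset)$*, there is a linear program with $d$ variables and $n$ constraints on which it makes $n^{\Omega(d)}$ pivots with probability $1-O(1/d)$. The same holds for the smallest enclosing ball of $n$ points in $\mathbb R^d$. Constraints and points may be repeated.* □

## 7 Discussion and open problems

The two terms in Theorem 4.3 have different origins. The constraints that have never been moved retain enough randomness for a backwards analysis, and scanning them costs at most $2^dn$ tests in expectation. The order of the moved constraints, however, can be dictated by the input. The heuristic is therefore safe when few constraints are ever moved, as happens in fixed dimension.

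Several questions remain. Our proof of Theorem 6.3 uses exact repetitions, and we have not obtained the bound for points in general position. Nor do we know the worst case for $n$ between $2d$ and $d^c$, or the exact polylogarithmic term for fixed $d$.

Theorem 4.3 does not cover a nonempty initial basis shuffled into the list, because Lemma 4.1 relies on $B$ consisting of used constraints. Our bounds also do not address Gärtner's combination of move-to-front with the choice of a farthest point [Gär99].

Finally, the constant in the exponent of Theorem 5.3 is very small. It would be interesting to find the true growth rate for the program (3).
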